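# Approaching the Cut-Set Bound in Distributed Linearly Separable Computation with Long Messages and ℓ₁-Embedded Data Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master wants $K_c$ linear combinations of $K$ messages from $N$ workers whose datasets are assigned in advance. For this problem, Zhang, Wan, Cheng, Shao and Caire gave a cut-set converse and a null-space scheme. We study how far these can be improved when messages may be divided into arbitrarily many pieces. Embed the workers in $\ell_1$ so that any two who share a dataset are within distance one. For every assignment and every such embedding, we construct a zero-error linear scheme whose cost is at most $1+\epsilon$ times the largest cut-set ratio inside a ball of radius $O(\log K_c)$. The implied constant depends only on $\epsilon$ and the largest replication factor.

It follows that the converse is tight, up to a factor $1+\epsilon$ in cost and a polynomial in $K_c$, on bounded-degree assignments that embed with bounded distortion. On the hypercube assignment, the optimal cost is $\Theta(\log K_c)$. Finally, consider the lifts of an assignment, which are larger assignments with the same loads and replication factors. If the smallest replication factor is $r$ and there are $s$ stragglers, $1\le s<r$, then the infimum of the optimal cost over all lifts is exactly $1/(r-s)$ for every $K_c$. This is the cost of computing a single sum. Without stragglers, the infimum agrees with the cut-set bound in the limit of large $K_c$.

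## I. Introduction

Many distributed computations end with a linear step. Each worker evaluates a function on the datasets that it stores, and a master needs certain linear combinations of the resulting messages. Gradient coding [2] treats a single sum. Distributed linearly separable computation [3] treats $K_c$ combinations at once, and a basic question is how fast the communication cost must grow with $K_c$.

### A. Overview of earlier work

The known results depend on who chooses the data assignment.

- **Designed assignment.** The cyclic assignment was analyzed in [3]. Namboodiri *et al.* [4] optimized over assignments for undivided messages, and Mathew and Krishnan [5] gave deterministic schemes that tolerate stragglers.
- **Arbitrary assignment, $K_c=1$.** Jahani-Nezhad and Maddah-Ali [6] showed that the optimal linear cost is $1/(r-s)$, where $r$ is the smallest replication factor and $s$ is the number of stragglers.
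- **Arbitrary assignment, $K_c\ge1$.** Cheng *et al.* [7] obtained an optimal scheme under a structural condition on the assignment. Zhang *et al.* [1], the work closest to ours, gave converse and achievable bounds for every assignment without stragglers. A secure hierarchical variant appears in [8].

The two bounds in [1] can be far apart. The converse inspects only sets of at most $K_c$ datasets, so for $r\ge2$ it stays below $1/(r-1)$ when the assignment has no short cycles. The cost of the scheme, in contrast, is proportional to $K_c$ when each worker holds many datasets. A counting argument shows that this growth is unavoidable for undivided messages. We show that long messages can remove it.

### B. Main contributions

All our schemes divide the messages into a finite but very large number of pieces.

- **A universal achievable bound.** For an arbitrary assignment and any embedding of it in $\ell_1$, we achieve $1+\epsilon$ times the cut-set expression, with sets of size at most $K_c$ replaced by sets of logarithmic radius (Theorem 3). The scheme works for every coefficient matrix and tolerates stragglers.
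- **Tightness on given assignments.** The converse is tight up to a factor $1+\epsilon$ and a polynomial in $K_c$ for assignments of bounded degree and distortion (Theorem 4). It is order-optimal on the hypercube (Theorem 5).
- **The optimal cost over lifts.** With at least one straggler, every assignment has lifts on which $K_c$ combinations cost arbitrarily little more than one. Without stragglers, the cut-set bound gives the exact infimum over lifts as $K_c\to\infty$ (Theorem 6). The supremum of the factor by which the scheme in [1] can be improved is exactly $K_c$ (Corollary 1).

We use several earlier ideas. Adding pieces with different indices is the transpose of coded caching for linear functions [9], [10]. The use of high-dimensional geometry to choose the pieces is inspired by Ruzsa–Szemerédi graphs [11] and their application to caching [12]. Gaussian threshold sets are familiar from semidefinite rounding [13], and our precoding is a code for memories with defective cells [14]. The lifts adapt the covering graphs of Arzhantseva, Guentner and Špakula [15] and of Ostrovskii [16].

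### C. Notation convention

Calligraphic letters denote sets, and $[n]=\{1,\dots,n\}$. We write $x^+=\max\{x,0\}$ and use $\otimes$ for the Kronecker product. Constants in $O(\cdot)$ and $\Theta(\cdot)$ in the theorems are absolute.

## II. System Model and Related Results

### A. Problem formulation

Dataset $k\in[K]$ produces a message $W_k\in\mathbb F^L$, where $\mathbb F$ is a finite field. The messages are independent and uniform. Given a $K_c\times K$ matrix $\mathbf F$ with columns $\mathbf f_k$, the master wants

$$\sum_{k\in[K]}\mathbf f_k\otimes W_k. \tag{1}$$

This is the task of [1, Eq. (1)], in which the same coefficients apply to all $L$ symbols.

An assignment $\mathbf A$ gives worker $n\in[N]$ a nonempty set $\mathcal S_n$ of datasets. Its size is the *load* of the worker. The *holders* of dataset $k$ form the set $\mathcal C_k$. Put

$$r=\min_k|\mathcal C_k|,\qquad \bar r=\max_k|\mathcal C_k|,\qquad \mathcal N(\mathcal Q)=\bigcup_{k\in\mathcal Q}\mathcal C_k .$$

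Let $\Delta\ge2$ be an upper bound on all $|\mathcal S_n|$ and $|\mathcal C_k|$. A set of workers *encloses* dataset $k$ if it contains $\mathcal C_k$. We allow $s$ stragglers, where $0\le s<r$. The setting of [1] is $s=0$.

*1) Computing phase:* Each worker sends at most $CL$ linear combinations of the symbols of its own messages. It knows $\mathbf A$ and $\mathbf F$, but not which workers will straggle.

*2) Decoding phase:* The master must recover (1) from the transmissions of any $N-s$ workers.

**Objective.** The cost $C$ is achievable if, for some $L$, the probability that such a scheme exists for a uniformly random $\mathbf F$ tends to one as $|\mathbb F|\to\infty$. We study the infimum $C^\star(\mathbf A,K_c)$ of achievable costs.

### B. Review of related results

**Theorem 1** ([6])**.** *Suppose that each of several vectors in $\mathbb F^\ell$ is known to at least $r$ workers, that $r-s$ divides $\ell$, and that $|\mathbb F|\ge N+r$. Their sum can be delivered despite any $s$ stragglers by a linear scheme in which each worker sends $\ell/(r-s)$ symbols. A worker who knows none of the vectors sends nothing.*

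The construction in [6] is stated over the reals and works unchanged here. Give each worker its own evaluation point. For each vector, interpolate a polynomial of degree less than $N-s$ that vanishes at the points of the workers who do not know it, and whose values at $r-s$ further points are the $r-s$ parts of the vector. Each worker sends its value of the sum of these polynomials.

For a nonempty set $\mathcal Q$ of datasets, define its *cut-set ratio* and the resulting bound by

$$\rho(\mathcal Q)=\frac{|\mathcal Q|}{|\mathcal N(\mathcal Q)|-s},\qquad C_{\rm cut}(\mathbf A,K_c)=\max_{1\le|\mathcal Q|\le K_c}\rho(\mathcal Q).$$

**Theorem 2** ([1, Theorem 3 and Proposition 1] for $s=0$)**.** $C^\star(\mathbf A,K_c)\ge C_{\rm cut}(\mathbf A,K_c)$.

The same proof covers stragglers. Reveal all messages outside $\mathcal Q$, and let $s$ workers of $\mathcal N(\mathcal Q)$ straggle. With probability tending to one, the columns $\mathbf f_k$, $k\in\mathcal Q$, are independent. The remaining workers of $\mathcal N(\mathcal Q)$ must then convey all $|\mathcal Q|$ messages. This argument also applies to nonlinear schemes.

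The scheme in [1, Theorem 4 and Proposition 2] has cost at most $K_c/r$. At a fractional cost $p/q$, it handles a uniformly random $qK_c\times qK$ matrix acting on the message pieces. That task is more general than (1), and our results do not apply to it (see Section III-B).

## III. Main Results

### A. Achievable bound and optimality

An *embedding* of $\mathbf A$ gives each worker a point $\mathbf p_n$ in a real space of any finite dimension, such that

$$d(n,n'):=\|\mathbf p_n-\mathbf p_{n'}\|_1\le1\quad\text{whenever $n$ and $n'$ share a dataset.}$$

The points need not be distinct. For a radius $R$, define the workers and datasets near worker $n$, and the largest local cut-set ratio, by

$$\mathcal L_n=\{n':d(n,n')\le R\},\qquad \mathcal P_n=\bigcup_{n'\in\mathcal L_n}\mathcal S_{n'},\qquad C_{\rm loc}(R)=\max_n\ \max_{\emptyset\ne\mathcal Q\subseteq\mathcal P_n}\rho(\mathcal Q).$$

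**Theorem 3** (Achievable bound)**.** *Fix an assignment, an embedding, a dimension $K_c\ge1$ and $0<\epsilon\le1$. Let*

$$R=\frac{4096}{\epsilon^2}\,\ln(e\bar r)\,\ln\frac{8(K_c+s)}{\epsilon}. \tag{2}$$

*There is a message length $L$ such that, over every sufficiently large field and for every $\mathbf F$, some linear scheme computes (1) exactly despite any $s$ stragglers, at cost at most $(1+\epsilon)C_{\rm loc}(R)$.*

Over a small field, the same cost is achieved by grouping symbols into elements of an extension field. We have not optimized the constant in (2).

Let $d_{\mathbf A}$ be the distance in the graph that joins two workers when they share a dataset. An embedding has *distortion at most $\kappa$* if $d\ge d_{\mathbf A}/\kappa$.

**Theorem 4** (Bounded distortion)**.** *For all $\Delta$, $\kappa$ and $0<\epsilon\le1$, there is an integer $\gamma$ with the following property. If $\mathbf A$ has loads and replication factors at most $\Delta$ and an embedding of distortion at most $\kappa$, then for all $K_c\ge2$,*

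$$C_{\rm cut}(\mathbf A,K_c)\le C^\star(\mathbf A,K_c)\le(1+\epsilon)\,C_{\rm cut}(\mathbf A,K_c^{\gamma}).$$

Theorem 3 can also be order-optimal when the loads are unbounded. In the *hypercube assignment*, the workers are the vertices of $\{0,1\}^m$, and each edge is a dataset held by its two endpoints.

**Theorem 5** (Hypercube)**.** *For the hypercube assignment with $s\in\{0,1\}$ and $2\le K_c\le K$, we have $C^\star=\Theta(\log K_c)$, uniformly in $m$.*

For the last theorem, view $\mathbf A$ as a bipartite graph on workers and datasets. A *lift of order $h$* replaces each vertex by $h$ copies and each edge by a perfect matching between the corresponding copies. It is an assignment of $hK$ datasets, with independent messages, to $hN$ workers. Every copy has the load or replication factor of its original. With infima over all lifts $\tilde{\mathbf A}$ of $\mathbf A$, define

$$C_{\rm lift}(K_c)=\inf_{\tilde{\mathbf A}}C^\star(\tilde{\mathbf A},K_c),\qquad \tau=\sup_{K_c}\ \inf_{\tilde{\mathbf A}}C_{\rm cut}(\tilde{\mathbf A},K_c).$$

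**Theorem 6** (Optimal cost over lifts)**.** *Let $\mathbf A$ be any assignment.*

1. *If $1\le s<r$, then $C_{\rm lift}(K_c)=\dfrac1{r-s}$ for every $K_c\ge1$.*
2. *If $s=0$, then $\sup_{K_c}C_{\rm lift}(K_c)=\tau$. If, moreover, every dataset has exactly $r\ge2$ holders and $\mathbf A$ contains a cycle, then*
$$\frac1{r-1+1/K_c}\le C_{\rm lift}(K_c)\le\frac1{r-1}.$$

*The costs $(1+\epsilon)/(r-s)$ and $(1+\epsilon)\tau$, respectively, are achieved on a lift of order $\exp(O(R^4\ln^2\Delta))$, with $R$ as in (2).*

For fixed $\epsilon$, the order of this lift is quasi-polynomial in $K_c$ and $\Delta$, and independent of $N$. Theorem 6 also limits improvements of the converse. A lower bound that is unchanged by lifting, such as one that depends only on the distributions of loads and replication factors, cannot exceed $1/(r-s)$ for $s\ge1$, or $\tau$ for $s=0$.

### B. Comparison with benchmark schemes

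We use a standard parameter count, as in [4], [17]. Suppose that a uniformly random $qK_c\times qK$ matrix must factor into a decoding matrix and an encoding matrix of cost $C$. Together these have at most $q^2C(NK_c+\sum_k|\mathcal C_k|)$ free entries. Hence the success probability tends to zero with the field size unless

$$C\ge\frac{K_cK}{NK_c+\sum_k|\mathcal C_k|}. \tag{3}$$

This bound applies to every linear scheme with undivided messages, and to both the integer and the fractional schemes in [1]. It is unchanged by lifting. If all loads equal $M$ and all replication factors equal $r$, it reads $C\ge K_cM/(r(K_c+M))$.

For instance, take $r=3$, $s=1$ and $M=K_c=1000$. Repeating the scheme in [6] costs $500$, and (3) exceeds $166$. Theorem 6 achieves any cost above $1/2$ on a suitable lift. On the hypercube with $m\ge K_c$, the bound (3) is at least $K_c/4$, while the optimum is $\Theta(\log K_c)$.

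**Corollary 1.** *Let $s=0$ and fix $K_c$. Over all assignments with $K\ge K_c$, the supremum of the ratio between the cost of the scheme in [1] and $C^\star$ equals $K_c$.*

*Proof.* The ratio is at most $K_c$, since that cost is at most $K_c/r$ and $C^\star\ge1/r$. Conversely, apply (3) and Theorem 6 to lifts of the assignment in which $r\ge2$ workers hold the same $M\ge\max\{K_c,2\}$ datasets. The supremum is at least $\frac{r-1}{r}\cdot\frac{K_cM}{K_c+M}$. Let $r,M\to\infty$. ∎

## IV. Proof of Theorem 3: Achievable Scheme

### A. General structure of the scheme

Each transmission has two parts, which are sent together. The first part does not depend on the task. It reduces each piece of the task to a function of datasets enclosed in a sparse set of workers, and those workers deliver the function in the second part. Different pieces use different sets, so each worker is called on rarely.

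**Example 1.** Let $s=0$. For $u\in[m]$, worker $u$ holds two messages $W_u,W'_u$. One further worker holds all the $W_u$, and another holds all the $W'_u$. Split each message into two halves, and let worker $u$ send $X_u=W_{u,2}+W'_{u,1}$. The halves of any combination $\sum_u(f_uW_u+f'_uW'_u)$ are

$$\sum_uf'_uX_u+\sum_u(f_uW_{u,1}-f'_uW_{u,2})\quad\text{and}\quad\sum_uf_uX_u+\sum_u(f'_uW'_{u,2}-f_uW'_{u,1}).$$

Each half can be completed by just one of the two further workers. The same $X_u$ serve all $K_c$ combinations. □

In general, we use two lists of subsets of $[N]$, with repetitions allowed: *groups* $\mathcal U_1,\dots,\mathcal U_I$ and *helper sets* $\mathcal B_1,\dots,\mathcal B_J$. They must satisfy three constraints.

**Constraint 1** (Matching)**.** For each worker $n$, there is an injective map $\phi_n:\{i:n\in\mathcal U_i\}\to[J]$ such that $\mathcal U_i\subseteq\mathcal L_n\cup\mathcal B_{\phi_n(i)}$.

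**Constraint 2** (Covering)**.** Each dataset is enclosed in at least $J_0\ge1$ groups.

**Constraint 3** (Sparsity)**.** Each worker belongs to at most $J_1$ helper sets.

**Lemma 1.** *With $R$ as in (2), there are lists satisfying Constraints 1–3 with $J+(K_c+s)J_1\le(1+\epsilon)J_0$.*

We prove the lemma in Section IV-B and first build the scheme from it. Put $C_0=C_{\rm loc}(R)$. This number is rational, and considering single datasets gives $C_0\ge1/(r-s)$. Choose $b$ so that $b$ and $C_0b$ are positive integer multiples of $r-s$, and set $L=J_0b$.

**Step 1: A locally invertible code.** We choose $C_0b\times b$ matrices $\mathbf E_{n,k}$, equal to zero unless $k\in\mathcal S_n$, with the following property. For every worker $n$ and every set $\mathcal T$ of $s$ workers, the block matrix

$$(\mathbf E_{n',k})_{n'\notin\mathcal T,\ k\in\mathcal P_n}$$

has a left inverse $\mathbf M_{n,\mathcal T}$.

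To see that this is possible, treat the permitted entries as indeterminates. A set of columns that meets exactly the blocks $\mathcal Q\subseteq\mathcal P_n$ has at most $b|\mathcal Q|$ members. It has permitted entries in at least $C_0b(|\mathcal N(\mathcal Q)|-s)\ge b|\mathcal Q|$ rows. By Hall's theorem, some maximal minor is a nonzero polynomial. Over a large field, the product of these minors over all $(n,\mathcal T)$ takes a nonzero value.

**Step 2: Precoding.** Choose $\mathbf h_1,\dots,\mathbf h_J\in\mathbb F^{J_0}$ such that any $J_0$ of them are independent. For each dataset $k$, fix a holder $n_k$ and a set $\mathcal I_k$ of indices of $J_0$ groups that enclose $k$. Since $\phi_{n_k}$ is injective, there is a unique expansion

$$W_k=\sum_{i\in\mathcal I_k}\mathbf h_{\phi_{n_k}(i)}\otimes Y_{k,i},\qquad Y_{k,i}\in\mathbb F^b .$$

Set $Y_{k,i}=0$ for $i\notin\mathcal I_k$. Each $Y_{k,i}$ is a linear function of $W_k$. The task (1) is a linear function of the vectors

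$$G_j=\sum_{k}\ \sum_{i\in\mathcal I_k:\ \phi_{n_k}(i)=j}\mathbf f_k\otimes Y_{k,i}\ \in\mathbb F^{K_cb},\qquad j\in[J].$$

**Step 3: The first part of the transmission.** Define

$$X_{n,i}=\sum_{k\in\mathcal S_n}\mathbf E_{n,k}Y_{k,i}.$$

If $n\notin\mathcal U_i$, then $\mathcal U_i$ encloses no dataset of worker $n$, so $X_{n,i}=0$. Worker $n$ sends $X_{n,i}$ for each group that contains it. By Constraint 1, this takes at most $JC_0b$ symbols. Let $X$ denote the whole array.

For two linear functions of the messages, write $P\equiv_jP'$ if $P-P'$ depends only on the messages of datasets enclosed in $\mathcal B_j$. Let $n\in\mathcal U_i$ and $j=\phi_n(i)$. If $k\notin\mathcal P_n$ and $i\in\mathcal I_k$, then

$$\mathcal C_k\subseteq\mathcal U_i\setminus\mathcal L_n\subseteq\mathcal B_j.$$

Thus $Y_{k,i}\equiv_j0$ for all $k\notin\mathcal P_n$. For every $\mathcal T$, Step 1 now gives

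$$(Y_{k,i})_{k\in\mathcal P_n}\ \equiv_j\ \mathbf M_{n,\mathcal T}\,(X_{n',i})_{n'\notin\mathcal T}. \tag{4}$$

Apply (4) to each term of $G_j$, with $n=n_k$ and one fixed $\mathcal T$. Since $k\in\mathcal P_{n_k}$, we obtain a linear map $\Lambda_j$ such that

$$G_j-\Lambda_j(X)\equiv_j0. \tag{5}$$

**Step 4: Parity checks against stragglers.** This step is omitted when $s=0$. Consider the space of all arrays $x=(x_{n,i})$ with entries in $\mathbb F^{C_0b}$ and with $x_{n,i}=0$ for $n\notin\mathcal U_i$. For $j\in[J]$ and $\mathcal T=\{t_1,\dots,t_s\}$, define a linear map $\Pi_{j,\mathcal T}$ from this space to $(\mathbb F^{C_0b})^s$. If $\phi_{t_\ell}(i)=j$ for some $i$, which is then unique, its $\ell$-th component is

$$x_{t_\ell,i}-(\mathbf E_{t_\ell,k})_{k\in\mathcal P_{t_\ell}}\,\mathbf M_{t_\ell,\mathcal T}\,(x_{n',i})_{n'\notin\mathcal T}.$$

Otherwise that component is zero. Since $\mathcal S_{t_\ell}\subseteq\mathcal P_{t_\ell}$, equation (4) gives $\Pi_{j,\mathcal T}(X)\equiv_j0$.

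Put $\Pi_j=\sum_{\mathcal T}z_{\mathcal T}\Pi_{j,\mathcal T}$ for scalars $z_{\mathcal T}$. Then

$$\Pi_j(X)\equiv_j0. \tag{6}$$

We choose the scalars so that, for every $\mathcal T$, the map $(\Pi_j)_{j\in[J]}$ is injective on arrays supported on the workers in $\mathcal T$. For a given $\mathcal T$, this holds when $z_{\mathcal T}=1$ and all other scalars vanish, because the map then lists all entries of the array. Some maximal minor of the restricted map is therefore a nonzero polynomial in the scalars. Over a large field, one choice works for all $\mathcal T$.

**Step 5: The second part of the transmission.** By (5) and (6), the vector

$$\Psi_j=\big(G_j-\Lambda_j(X),\ \Pi_j(X)\big)\in\mathbb F^{(K_c+sC_0)b}$$

is a sum of linear functions of the individual messages $W_k$ with $\mathcal C_k\subseteq\mathcal B_j$. Each summand is known to the at least $r$ holders of its dataset. We deliver $\Psi_j$ by Theorem 1. Only workers in $\mathcal B_j$ transmit, and each sends

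$$\frac{(K_c+sC_0)b}{r-s}\le(K_c+s)C_0b$$

symbols. None of these transmissions depends on the actual set of stragglers.

**Decoding.** The master recovers every $\Psi_j$ by Theorem 1. From the values $\Pi_j(X)$ and the received part of $X$, it finds the missing part of $X$ by Step 4. It then computes every $G_j$, and hence the task.

By Constraint 3 and Lemma 1, the cost is at most

$$\frac{JC_0b+J_1(K_c+s)C_0b}{J_0b}\le(1+\epsilon)C_0 .$$

This proves Theorem 3. ∎

### B. Proof of Lemma 1

Set

$$\beta=\frac{\epsilon}{8(K_c+s)},\qquad\sigma=\sqrt{32\ln(1/\beta)},$$

so that $R=128\,\epsilon^{-2}\sigma^2\ln(e\bar r)$.

The kernel $2^{-\|\mathbf p-\mathbf p'\|_1/R}$ is positive semidefinite [18], being the characteristic function of a vector of independent Cauchy variables. Hence there are unit vectors $\mathbf v_n\in\mathbb R^N$ with

$$\langle\mathbf v_n,\mathbf v_{n'}\rangle=2^{-d(n,n')/R}.$$

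We first construct continuous families of groups and helper sets. For $\mathbf c,\mathbf w\in\mathbb R^N$ and $\theta\ge3\sigma/4$, let

$$\mathcal U(\mathbf c,\theta)=\{n:\langle\mathbf c,\mathbf v_n\rangle\ge\theta\},\qquad\mathcal B(\mathbf w)=\{n:\langle\mathbf w,\mathbf v_n\rangle\ge\sigma/4\}.$$

Let $\mathbf w$ be a standard Gaussian vector, with density $\varphi$. Give the pairs $(\mathbf c,\theta)$ the measure

$$d\nu=\varphi(\mathbf c)\,\sigma e^{\sigma\theta-\sigma^2/2}\,d\mathbf c\,d\theta .$$

**Matching.** Let $n,n'\in\mathcal U(\mathbf c,\theta)$ with $n'\notin\mathcal L_n$. Then $\langle\mathbf v_n,\mathbf v_{n'}\rangle<1/2$, so

$$\langle\mathbf c-\sigma\mathbf v_n,\mathbf v_{n'}\rangle\ge3\sigma/4-\sigma/2=\sigma/4.$$

Therefore

$$\mathcal U(\mathbf c,\theta)\subseteq\mathcal L_n\cup\mathcal B(\mathbf c-\sigma\mathbf v_n). \tag{7}$$

Integrating the density of $\nu$ over $3\sigma/4\le\theta\le\langle\mathbf c,\mathbf v_n\rangle$ gives at most

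$$\varphi(\mathbf c)\,e^{\sigma\langle\mathbf c,\mathbf v_n\rangle-\sigma^2/2}=\varphi(\mathbf c-\sigma\mathbf v_n). \tag{8}$$

Consequently, for each $n$ and each $\mathcal B\subseteq[N]$,

$$\nu\{n\in\mathcal U(\mathbf c,\theta),\ \mathcal B(\mathbf c-\sigma\mathbf v_n)=\mathcal B\}\le\Pr\{\mathcal B(\mathbf w)=\mathcal B\}. \tag{9}$$

**Covering.** Fix a dataset $k$ and a holder $n\in\mathcal C_k$. Integrating over $\theta$ gives

$$\nu\{\mathcal C_k\subseteq\mathcal U(\mathbf c,\theta)\}=\int\varphi(\mathbf c)\,e^{-\sigma^2/2}\Big(e^{\sigma\min_{n'\in\mathcal C_k}\langle\mathbf c,\mathbf v_{n'}\rangle}-e^{3\sigma^2/4}\Big)^+d\mathbf c .$$

Substitute $\mathbf c=\mathbf w+\sigma\mathbf v_n$ and use the identity (8). The integral becomes $\mathbb E(e^{-Z}-\xi)^+$, where

$$Z=\sigma\max_{n'\in\mathcal C_k}\langle\mathbf w+\sigma\mathbf v_n,\mathbf v_n-\mathbf v_{n'}\rangle,\qquad\xi=e^{-\sigma\langle\mathbf w,\mathbf v_n\rangle-\sigma^2/4}.$$

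Taking $n'=n$ shows that $Z\ge0$. Hence

$$(e^{-Z}-\xi)^+\ge e^{-Z}-\min\{1,\xi\}\ge1-Z-\xi^{1/4}.$$

We have $\mathbb E\,\xi^{1/4}=e^{\sigma^2/32-\sigma^2/16}=\beta\le\epsilon/8$.

For $n'\in\mathcal C_k$, the embedding gives $1-\langle\mathbf v_n,\mathbf v_{n'}\rangle\le1/R$, and thus $\|\mathbf v_n-\mathbf v_{n'}\|_2^2\le2/R$. The expected maximum of at most $\bar r$ centered Gaussian variables of variance at most $V$ is at most $\sqrt{2V\ln\bar r}$. Therefore

$$\mathbb EZ\le2\sigma\sqrt{\frac{\ln\bar r}{R}}+\frac{\sigma^2}{R}\le\frac{2\epsilon}{\sqrt{128}}+\frac{\epsilon^2}{128}<\frac\epsilon5 .$$

Since $1/5+1/8<1/3$, we conclude that

$$\nu\{\mathcal C_k\subseteq\mathcal U(\mathbf c,\theta)\}\ge1-\epsilon/3. \tag{10}$$

**Sparsity.** The Gaussian tail bound gives

$$\Pr\{n\in\mathcal B(\mathbf w)\}\le e^{-\sigma^2/32}=\beta. \tag{11}$$

**Passing to finite lists.** The *type* of a pair $(\mathbf c,\theta)$ with nonempty group consists of the set $\mathcal U(\mathbf c,\theta)$ and, for each of its members $n$, the set $\mathcal B(\mathbf c-\sigma\mathbf v_n)$. There are finitely many types, and each has finite measure by (9).

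Let $m$ be a large integer. For each type of measure $x$, list $\lfloor mx\rfloor$ copies of its group. For each $\mathcal B\subseteq[N]$, list $\lceil m\Pr\{\mathcal B(\mathbf w)=\mathcal B\}\rceil$ copies of $\mathcal B$ as helper sets.

Fix a worker $n$. By (9), each listed group containing $n$ can be given its own copy of the helper set that its type prescribes for $n$. This defines $\phi_n$, and (7) gives Constraint 1. By (10) and (11), we may take

$$J=m+o(m),\qquad J_0\ge(1-\epsilon/3)m-o(m),\qquad J_1\le\beta m+o(m).$$

Thus

$$\limsup_{m\to\infty}\frac{J+(K_c+s)J_1}{J_0}\le\frac{1+\epsilon/8}{1-\epsilon/3}<1+\epsilon,$$

and any sufficiently large $m$ proves the lemma. ∎

## V. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* The lower bound is Theorem 2. For the upper bound, at most $\Delta^{2j}$ workers lie within $d_{\mathbf A}$-distance $j$ of a given worker. Every member of $\mathcal L_n$ is within $d_{\mathbf A}$-distance $\kappa R$ of $n$, so $|\mathcal P_n|\le\Delta^{2\kappa R+1}$. Since $s<\bar r\le\Delta$ and $K_c\ge2$, equation (2) bounds this by $K_c^\gamma$ for some $\gamma=\gamma(\Delta,\kappa,\epsilon)$. Hence $C_{\rm loc}(R)\le C_{\rm cut}(\mathbf A,K_c^\gamma)$, and Theorem 3 applies. ∎

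*Proof of Theorem 5.* Use the identity embedding, and let $\emptyset\ne\mathcal Q\subseteq\mathcal P_n$. Charge each edge of $\mathcal Q$ to its endpoint farther from $n$. That endpoint is at distance at most $R+1$ from $n$, so it is charged at most $R+1$ times. A vertex of $\mathcal N(\mathcal Q)$ closest to $n$ is never charged. Thus

$$|\mathcal Q|\le(R+1)(|\mathcal N(\mathcal Q)|-1),$$

and $C_{\rm loc}(R)\le R+1$. Theorem 3 with $\epsilon=1$ gives $C^\star=O(\log K_c)$.

Conversely, let $j\le m$ be the largest integer with $j2^{j-1}\le K_c$. Since $K_c\le K$, we have $K_c<(j+1)2^j\le4^j$. The $j2^{j-1}$ edges of a $j$-dimensional subcube have cut-set ratio at least $j/2$. Theorem 2 gives $C^\star\ge\frac14\log_2K_c$. ∎

The inequality $C_{\rm loc}(R)\le R+1$ holds for every $R$. This example therefore also shows that the radius in Theorem 3 cannot be replaced by $o(\log K_c)$.

## VI. Proof of Theorem 6: The Optimal Cost over Lifts

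### A. Construction of the lift

**Lemma 2.** *For every assignment and every $R\ge1$, there are a lift of order $\exp(O(R^4\ln^2\Delta))$ and an embedding of it such that, for each worker $n$, the bipartite graph on $\mathcal P_n\cup\mathcal N(\mathcal P_n)$ is a forest.*

*Proof.* Put $g=\lceil4R\rceil+5$. Given elements $x_e$ of a finite group, one for each edge $e=(n,k)$, we obtain a lift by joining worker $(n,y)$ to dataset $(k,yx_e)$ for every group element $y$. We apply this construction twice.

*The first lift removes short cycles*, by the argument of Margulis [19]. By König's theorem, the edges have a proper coloring with $\Delta$ colors. The integer matrices

$$\mathbf a=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$

freely generate a free group, and hence so do the matrices $\mathbf a^i\mathbf b\mathbf a^{-i}$, $i\in[\Delta]$. A nontrivial reduced word of length at most $2g$ in the latter is a nonidentity matrix with entries of size $\Delta^{O(g)}$. All these words remain different from the identity modulo a suitable prime $p=\Delta^{O(g)}$.

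Label the edges of color $i$ by $\mathbf a^i\mathbf b\mathbf a^{-i}\in\mathrm{SL}_2(\mathbb F_p)$. Consecutive edges of a cycle in the lift have different colors, so the cycle spells a reduced word equal to the identity. Every cycle therefore has length greater than $2g$. This lift has order $\Delta^{O(g)}$.

*The second lift provides the embedding.* Greedily color the edges of the first lift with at most $2\Delta^{2g}$ colors, so that the edges on any path of length $2g$ have distinct colors. Let $m=\lceil\log_2(2\Delta^{2g})\rceil$, and choose a prime $P\in[4gm,8gm]$.

As in [20], give each color its own polynomial of degree less than $m$ over $\mathbb F_P$. Label each edge by the indicator vector, in the group $\mathbb Z_2^{P^2}$, of the graph of its polynomial. Each label has weight $P$, and labels of different colors share at most $P/(4g)$ ones. The two lifts together have order

$$\Delta^{O(g)}2^{P^2}=\exp(O(g^4\ln^2\Delta)),$$

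and all cycles still have length greater than $2g$.

Embed worker $(n,y)$ at $y/(2P)$, regarding $y$ as a real $0/1$ vector. Two workers that share a dataset differ by a sum of two labels, so their distance is at most one.

Now take a path of length $2g$ between two workers. Its projection to the first lift does not backtrack and is too short to close a cycle. The projection is thus a path, and its edges have distinct colors. The sum of their labels has weight at least

$$2gP-2\binom{2g}{2}\frac{P}{4g}\ge gP.$$

So the ends of the path are at distance at least $g/2>2R+2$.

All workers in $\mathcal N(\mathcal P_n)$ are within distance $R+1$ of $n$. The graph on $\mathcal P_n\cup\mathcal N(\mathcal P_n)$ therefore contains no such path. Every cycle contains such a path, so this graph is a forest. ∎

### B. Evaluation of the cost

Take the lift of Lemma 2 with $R$ as in (2), and let $\emptyset\ne\mathcal Q\subseteq\mathcal P_n$. The forest on $\mathcal Q\cup\mathcal N(\mathcal Q)$ has at least $r|\mathcal Q|$ edges, so

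$$|\mathcal N(\mathcal Q)|\ge(r-1)|\mathcal Q|+1. \tag{12}$$

**The case $s\ge1$.** By (12),

$$|\mathcal N(\mathcal Q)|-s\ge(r-1)|\mathcal Q|-(s-1)\ge(r-s)|\mathcal Q|.$$

Thus $C_{\rm loc}(R)\le1/(r-s)$, and Theorem 3 achieves $(1+\epsilon)/(r-s)$. On any lift, Theorem 2 applied to one dataset with $r$ holders gives the lower bound $1/(r-s)$. Letting $\epsilon\to0$ proves part 1.

**The case $s=0$.** We claim that $\rho(\mathcal Q)\le\tau$. Let $\mathbf A'$ be any lift of $\mathbf A$. Map the forest on $\mathcal Q\cup\mathcal N(\mathcal Q)$ into $\mathbf A'$ as follows. Send a root of each tree to any copy of its original vertex, and extend along the edges using the matchings of $\mathbf A'$. This map is injective on the neighbors of each vertex, and it sends the holders of each dataset onto the holders of its image.

Let $\mu(v)$ count the preimages of a vertex $v$ of $\mathbf A'$. The two properties just stated give $\mu(n')\ge\mu(k')$ whenever worker $n'$ holds dataset $k'$. Hence the sets of datasets $\mathcal Q_i=\{k':\mu(k')\ge i\}$, $i\ge1$, satisfy

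$$\sum_i|\mathcal Q_i|=|\mathcal Q|,\qquad\sum_i|\mathcal N(\mathcal Q_i)|\le|\mathcal N(\mathcal Q)|.$$

Some nonempty $\mathcal Q_i$ therefore has cut-set ratio at least $\rho(\mathcal Q)$. Thus $C_{\rm cut}(\mathbf A',|\mathcal Q|)\ge\rho(\mathcal Q)$ for every lift $\mathbf A'$, which proves the claim.

Theorem 3 now achieves $(1+\epsilon)\tau$, so $C_{\rm lift}(K_c)\le\tau$ for every $K_c$. Theorem 2 gives $\sup_{K_c}C_{\rm lift}(K_c)\ge\tau$.

Finally, suppose that every dataset has exactly $r\ge2$ holders and that $\mathbf A$ contains a cycle. The upper bound $1/(r-1)$ follows from (12) and Theorem 3. For the lower bound, every lift has a component with a cycle. If this component has at least $K_c$ datasets, a connected set of $K_c$ of them has at most $(r-1)K_c+1$ holders. Otherwise, the set $\mathcal Q'$ of all its datasets has at most $(r-1)|\mathcal Q'|$ holders, because the component has at least as many edges as vertices. In both cases, Theorem 2 gives the stated lower bound. ∎

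## VII. Conclusions

With long messages, the cost of distributed linearly separable computation is at most $1+\epsilon$ times the largest cut-set ratio in a ball of logarithmic radius, for any $\ell_1$ embedding of the assignment. This makes the converse in [1] order-optimal on the hypercube. It also determines the infimum of the cost over the lifts of any assignment, for every $K_c$ with stragglers and in the limit of large $K_c$ without them.

Three limitations remain. The message length given by our proof is exponential in a power of $N$. Theorem 3 gives little when every embedding leaves most workers in one ball, as happens for expanders. For $s=0$ and finite $K_c$, the bounds in Theorem 6 for uniform replication differ by a factor $1+1/((r-1)K_c)$.

## References

[1] Z. Zhang, K. Wan, M. Cheng, S. Shao, and G. Caire, "Distributed linearly separable computation with arbitrary heterogeneous data assignment," arXiv:2601.10177, 2026.

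[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *Proc. ICML*, 2017.

[3] K. Wan, H. Sun, M. Ji, and G. Caire, "Distributed linearly separable computation," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022.

[4] K. K. K. Namboodiri, E. Peter, D. Malak, and P. Elia, "Fundamental limits of distributed computing for linearly separable functions," arXiv:2509.23447, 2025.

[5] A. Mathew and M. N. Krishnan, "Deterministic distributed linearly separable computation via nested cyclic codes," arXiv:2610.18184, 2026.

[6] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 3, 2021.

[7] M. Cheng, Y. Wang, L. Zhang, and Y. Wu, "A novel coded computing approach for distributed multi-task learning," arXiv:2507.18025, 2025.

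[8] Z. Zhang, C. Sun, K. Wan, and X. Zhang, "Hierarchical secure distributed linearly separable computation with arbitrary heterogeneous data assignment," arXiv:2604.12429, 2026.

[9] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[10] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval," *IEEE Trans. Inf. Theory*, vol. 67, no. 6, 2021.

[11] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," in *Proc. STOC*, 2012.

[12] K. Shanmugam, A. M. Tulino, and A. G. Dimakis, "Coded caching with linear subpacketization is possible using Ruzsa–Szemerédi graphs," in *Proc. IEEE ISIT*, 2017.

[13] D. Karger, R. Motwani, and M. Sudan, "Approximate graph coloring by semidefinite programming," *J. ACM*, vol. 45, no. 2, 1998.

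[14] A. V. Kuznetsov and B. S. Tsybakov, "Coding in a memory with defective cells," *Probl. Peredachi Inf.*, vol. 10, no. 2, 1974.

[15] G. Arzhantseva, E. Guentner, and J. Špakula, "Coarse non-amenability and coarse embeddings," *Geom. Funct. Anal.*, vol. 22, 2012.

[16] M. I. Ostrovskii, "Low-distortion embeddings of graphs with large girth," *J. Funct. Anal.*, vol. 262, 2012.

[17] M. Sitharam, M. Tarifi, and M. Wang, "Combinatorial rigidity of incidence systems and application to dictionary learning," arXiv:1603.04109, 2016.

[18] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, 1938.

[19] G. A. Margulis, "Explicit constructions of graphs without short cycles and low density codes," *Combinatorica*, vol. 2, 1982.

[20] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, no. 4, 1964.
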